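# SONET/SDH Ring Assignment on Near-Critical Random Demand Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SONET Ring Assignment Problem, sites are partitioned among as few rings as possible. Neither these rings nor the federal ring that joins them may carry more than $B$ units of traffic. We analyze the problem on the random demand graph $G(n,p)$ with $p=(1+\varepsilon)/n$ and $\varepsilon\to0$, when the demands are independent and take values in a fixed finite set of positive integers.

The smallest feasible capacity has a phase transition with a window of width $n^{-1/5}$, much wider than the window in which the giant component appears. We determine this capacity asymptotically on both sides of the window and show that it has order $n^{2/5}$ inside. For sublinear capacities, a near-linear-time algorithm comes within one ring of the trivial lower bound. Above the window it does so for every capacity that exceeds the threshold by a fixed percentage, and inside the window it needs a constant factor more than the threshold.

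We also analyze the edge-based and cut-based heuristics of Goldschmidt, Laugier and Olinick, with random tie-breaking. For $\varepsilon\ge-n^{-1/4}$, both fail whenever $B=o(\max\{\sqrt n,\varepsilon^2n\})$, so they can miss the feasibility threshold by a polynomial factor. All results hold with high probability.

## 1 Introduction

A SONET/SDH network carries its traffic on rings of optical fiber. In the design studied by Goldschmidt, Laugier and Olinick [GLO01], every customer site sits on one local ring, and traffic between different local rings also passes over a *federal ring*. All rings have the same capacity $B$. Each local ring needs an expensive cross-connect, so the number of local rings is to be minimized. This is the *SONET Ring Assignment Problem* (SRAP).

Because the federal ring is no larger than the others, an instance may have no solution. Deciding whether it has one is $\mathcal{NP}$-complete [GLO01]. That paper gives two greedy merging procedures, the *edge-based* and *cut-based* heuristics. Their output uses at most twice the optimal number of rings, provided that it is feasible.

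The experiments in [GLO01] raise three questions.

- The densities of the random test graphs were tuned by trial. Where is the boundary of feasibility?
- In every test instance that was solved, the optimum exceeded the trivial lower bound by at most one. Is this typical?
- The heuristics seldom failed on instances later found to be feasible. What can be concluded when they fail? This is posed there as an open problem.

We answer these questions asymptotically for the Erdős–Rényi test model of [GLO01], when the mean degree tends to one. This is the densest regime that admits a design with an unbounded number of rings needed. For any fixed mean degree above one, Theorem 4.1 and monotonicity show that capacities $o(n)$ are infeasible.

### 1.1 Some Related Literature

Later work on SRAP includes metaheuristics [AD05, PVT09] and column generation [MMS06], evaluated on test instances. We know of no probabilistic analysis of the problem or of its heuristics. The smallest feasible capacity is a weighted relative of *edge-integrity* [BBLP94], which also balances the number of deleted edges against the size of the largest remaining piece.

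For fixed mean degree, Luczak and McDiarmid [LM01] locate the point at which the bisection width of a random graph becomes linear. Janson and Thomason [JT08] show that breaking a sparse random graph into small pieces is essentially the same as making it acyclic. Lemma 3.1 is a near-critical form of their idea. Do, Erde and Kang [DEK24] find that the treewidth of a barely supercritical random graph has order $\varepsilon^3n$. We use the description of the young giant component by Ding, Kim, Lubetzky and Peres [DKLP11], and we cut trees from the leaves upward as in Kundu and Misra [KM77].

The greedy heuristics resemble frozen percolation [Ald00, MN14], in which a cluster stops growing once it is large. Logan, Molloy and Prałat [LMP18] analyze a related process that refuses to merge components containing different terminals. Those analyses do not apply here. A ring can refuse one merge and accept a smaller one later, its load includes edges not yet examined, and the cut-based rule looks at those edges too.

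### 1.2 The Ring Assignment Problem on a Random Demand Graph

The demand graph is $G=G(n,p)$, with $p=(1+\varepsilon)/n$ and $\varepsilon=\varepsilon(n)\to0$. Its edges have independent demands drawn from a fixed distribution on finitely many positive integers. This distribution has minimum $a$, maximum $b$ and mean $\mu$. We choose the unit of traffic so that the possible demands have greatest common divisor one, and capacities are integers. In the low-demand tests of [GLO01], for example, the distribution is uniform on $\{3,\dots,7\}$.

The *load* of a set of nodes is the total demand of the edges with at least one end in the set. The *federal traffic* of a partition is the total demand of the edges between different parts. Let $F(B)$ be the least federal traffic of a partition whose parts have load at most $B$. The instance is feasible if $F(B)\le B$. We write $B^*$ for the smallest feasible capacity and $k^*$ for the optimal number of rings.

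Let $W$ be the total demand and put $k_{\ell b}=\lceil W/B\rceil$. The loads of the parts sum to $W$ plus the federal traffic, so

$$k^*B\ \ge\ W+F(B). \tag{1}$$

Define

$$\omega=\varepsilon n^{1/5},\qquad B_-=2\mu\,\varepsilon^{-2}\ln(|\varepsilon|^5n),\qquad B_+=\tfrac23\,a\,\varepsilon^3n .$$

We prove that the following statements hold with high probability (whp).

1. **Feasibility (Theorem 4.1).** $B^*\sim B_-$ if $\omega\to-\infty$, $B^*=\Theta(n^{2/5})$ if $\omega$ is bounded, and $B^*\sim B_+$ if $\omega\to\infty$.
2. **Number of rings (Theorem 4.2).** Let $B=o(n)$. If $\omega\to\infty$ and $B\ge(1+\eta)B_+$ for a fixed $\eta>0$, then $k^*=\lceil (W+B_+)/B+o(1)\rceil$. A near-linear-time algorithm uses at most $k_{\ell b}+1$ rings in this case, and also when $\omega$ is bounded and $B\ge Cn^{2/5}$ for a large constant $C$.
3. **The heuristics (Theorem 5.1).** Let $\varepsilon\ge-n^{-1/4}$ and $B_h=\max\{\sqrt n,\varepsilon^2n\}$. With random tie-breaking, both heuristics fail if $B=o(B_h)$. The edge-based heuristic succeeds if $B/B_h\to\infty$.

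The exponents are easiest to see at $\varepsilon=0$. About $nB^{-3/2}$ components are too large for one ring. An optimal design pays a constant amount of federal traffic for a typical one, which leads to $B\approx n^{2/5}$. A greedy ring fills up while about $\sqrt B$ of its edges are still unexamined, and it must refuse a constant fraction of them. This leads to $B\approx\sqrt n$.

Section 2 collects facts about $G$. Sections 3 and 4 give lower and upper bounds on the federal traffic. The heuristics are analyzed in Section 5.

## 2 Properties of the Demand Graph

Give every edge an independent *position*, uniform on $[0,1]$. Let its demand be a non-increasing function of its position, chosen to produce the demand distribution. Let $T_c$ be the Galton–Watson tree with Poisson$(c)$ offspring, whose edges carry positions and demands in the same way.

Write $\operatorname{cyc}(H)$ for the cyclomatic number of $H$, that is, edges minus nodes plus components. Put $J(c)=c-1-\ln c$, so that $J(1+\varepsilon)\sim\varepsilon^2/2$. The symbol $O_p$ denotes a bound in probability. Constants may depend on the demand distribution.

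We use the following standard facts [JŁR00, Łuc90, Łuc91]. Whp the maximum degree is $o(\ln n)$, and every connected set of $k$ nodes meets $O(k+\ln n)$ edges.

**(F1)** For $\frac12\le c\le2$ we have $\Pr(|T_c|=k)=\Theta(k^{-3/2}e^{-kJ(c)})$. The component of a given node of $G(n,c/n)$ has at least $k$ nodes with probability $O(k^{-1/2}e^{-kJ(c)})$ if $c\le1$, and $O(k^{-1/2}+c-1)$ if $c\ge1$.

**(F2)** Let $\mathcal T$ be a class of trees with positions, each having at most $k=O(\sqrt n)$ nodes. The number of nodes of $G$ whose component is in $\mathcal T$ has mean $(1+o(1))\,n\Pr(T_{1+\varepsilon}\in\mathcal T)$. If this mean is much larger than $k$, the number is whp asymptotic to it.

Fact (F2) follows from Cayley's formula and Chebyshev's inequality. In the second moment, pairs of components of sizes $k$ and $k'$ carry a correlation factor $\exp(O(|\varepsilon|kk'/n)+o(1))=1+o(1)$.

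**(F3)** If $\varepsilon^3n\to\infty$, then whp there is a giant component with $(2+o(1))\varepsilon n$ nodes and cyclomatic number $(\frac23+o(1))\varepsilon^3n$. Its 2-core has $(2+o(1))\varepsilon^2n$ edges. Every other component has $O(\varepsilon^{-2}\ln n)$ nodes and at most one cycle, and at most $\ln^2n$ of them have a cycle. If $\varepsilon^3n\to-\infty$, then whp every component has at most one cycle.

## 3 Lower Bounds

There are two reasons for an edge to be on the federal ring. A component may be too large for one ring, or it may have more cycles than the rings can hold. The first lemma quantifies the second reason.

**Lemma 3.1** *For every $\delta>0$ there is a $c>0$ such that the following holds whp when $\varepsilon\ge n^{-1/4}$. If $S_1,S_2,\dots$ are disjoint sets of nodes of the giant component, each spanning at most $c\varepsilon^2n$ edges, then $\sum_i\operatorname{cyc}(G[S_i])\le7\delta\varepsilon^3n$.*

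**Proof**

We first count subgraphs of minimum degree at least two with $m$ edges and $v=m-j$ nodes, where $j\ge1$. At most $2^mm!/\prod d_i!$ labeled graphs have degrees $d_1,\dots,d_v$. Since $d!\ge2(d-2)!$, the sum of $1/\prod d_i!$ over the admissible degree sequences is at most $2^{-v}v^{2j}/(2j)!$. The expected number of such subgraphs of $G$ is therefore at most

$$\frac{n^v}{v!}\,p^m\,2^{j}m!\,\frac{v^{2j}}{(2j)!}\ \le\ e^{\varepsilon m}\Big(\frac{4m^3}{j^2n}\Big)^j .$$

If $m\le2c\varepsilon^2n$ and $j\ge\delta\varepsilon m$, this is at most $(8c\,e^{1/\delta}\delta^{-2})^j$, which is at most $e^{-j}$ for small $c$. Sum over $m$ and over $j\ge3\ln n$. Whp every such subgraph with $m\le2c\varepsilon^2n$ satisfies

$$j\le\delta\varepsilon m+3\ln n. \tag{2}$$

Let $H$ be the 2-core of the disjoint union of the graphs $G[S_i]$. It has the same cyclomatic number as that union, and by (F3) it has at most $3\varepsilon^2n$ edges. Collect its components into $O(1/c)$ groups with at most $2c\varepsilon^2n$ edges each. By (2), the edges of $H$ outnumber its nodes by at most $3\delta\varepsilon^3n+O(\ln n)$.

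Each component of $H$ contains a cycle. At most $3\delta\varepsilon^3n$ components contain a cycle longer than $1/(\delta\varepsilon)$. The expected number of shorter cycles in $G$ is $O(e^{1/\delta}\ln n)$. Since $\varepsilon^3n\ge n^{1/4}$, the lemma follows. ■

**Lemma 3.2** *The following hold whp.*

*(i) If $\omega\to-\infty$ and $B=(1-\eta)B_-$ for a fixed $\eta\in(0,1)$, then $F(B)>B$.*

*(ii) If $\omega$ is bounded and $B=\beta n^{2/5}$ for a small enough constant $\beta>0$, then $F(B)>B$.*

*(iii) If $\omega\to\infty$ and $B=o(\varepsilon^2n)$, then $F(B)\ge(1-o(1))B_+$.*

**Proof**

Every component of load greater than $B$ contains a federal edge.

In case (i), let $k_0=(1-\eta/2)B_-/\mu$, which is $o(\sqrt n)$. A tree with between $k_0$ and $k_0+\varepsilon^{-2}$ nodes has load greater than $B$ with probability $1-o(1)$. By (F1) and (F2), the number of such components is

$$|\varepsilon|^3n\,(|\varepsilon|^5n)^{-1+\eta/2+o(1)}=\varepsilon^{-2}(|\varepsilon|^5n)^{\eta/2+o(1)},$$

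which is much larger than $B$.

In case (ii), the number of tree components with between $B+2$ and $2B$ nodes is at least $cnB^{-3/2}=c\beta^{-3/2}n^{2/5}$, where $c>0$ does not depend on $\beta\le1$. This exceeds $B$ for small $\beta$.

In case (iii), each ring spans at most $B$ edges. By Lemma 3.1, deleting the federal edges reduces the cyclomatic number of the giant component from $(\frac23+o(1))\varepsilon^3n$ to $o(\varepsilon^3n)$. Each deleted edge reduces it by at most one and has demand at least $a$. ■

## 4 Upper Bounds

In this section we give an algorithm that matches Lemma 3.2. It cuts $G$ into *pieces* and then packs the pieces into rings. Put $B'=B-b^2$, and let $W_v$ be the total demand at node $v$. In every case considered, $B/\ln n\to\infty$, so we may assume that all degrees are at most $\ln n$ and that $W_v\le B/8$.

### 4.1 Cutting the Graph

**Algorithm Forest-Based Partition**

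1. Make every component of load at most $B'$ a piece.
2. In every other component, choose a rooted spanning tree of maximum total demand.
3. Visit its nodes $v$ from the leaves upward. Let $r(v)$ be $W_v$ plus the sum of $r(u)$ over the children $u$ still attached to $v$. If $r(v)>B/2$, repeatedly detach the child with the largest $r(u)$ until $r(v)\le B/4$.
4. Make each resulting subtree a piece.

Every piece has load at most $B'$. Let $X$ be the total demand between different pieces, so that $F(B)\le X$.

**Lemma 4.1** *The following hold whp.*

*(i) If $\omega\to-\infty$ and $B=(1+\eta)B_-$ for a fixed $\eta>0$, then $X=o(B)$.*

*(ii) If $\omega$ is bounded and $B\ge n^{2/5}$, then $X=O(n^{2/5})$, with a constant independent of $B$.*

*(iii) If $\omega\to\infty$ and $B\ge B_+$, then $X\le(1+o(1))B_+$.*

**Proof**

The edges of demand greater than $a$ form a random graph whose mean degree is bounded away from one from below, so they contain $O_p(1)$ cycles. By Kruskal's algorithm, the edges left out of the spanning trees have total demand at most $a\operatorname{cyc}(G)+O_p(1)$.

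Let $M$ be the number of edges in components of load greater than $B'$. A node that detaches children removes weight more than $B/4$, and the total weight is at most $2bM$. There are therefore at most $8bM/B$ such nodes.

A detached child $u$ has $r(u)\ge B/(8\ln n)$, so its subtree has at least $h=B/(8b\ln^2n)$ nodes. Let $Y$ count the choices of a node and four of its neighbors that are the roots of four disjoint trees of at least $h$ nodes, all avoiding the node. A node that detaches $D$ children contributes at least $\binom D4\ge D-3$ to $Y$. Hence the number of detached edges is

$$O\Big(\min\Big\{\frac MB+Y,\ \frac{M\ln n}{B}\Big\}\Big). \tag{3}$$

The van den Berg–Kesten inequality [BK85] bounds the probability that increasing events occur on disjoint edge sets by the product of their probabilities. Together with (F1), it gives

$$\mathbb E\,Y=O\big(n\max\{\varepsilon,0\}^4+nB^{-2}\ln^4n\big). \tag{4}$$

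In case (iii), (F1) and (F3) give $M=O_p(\varepsilon n)$, because $\varepsilon^2B\to\infty$. Thus $M/B=O_p(\varepsilon^{-2})$. This term and (4) are both $o(\varepsilon^3n)$, while $a\operatorname{cyc}(G)\sim B_+$.

In case (ii), $M$ and $\operatorname{cyc}(G)$ can only grow when edges are added. To bound them we may therefore assume that $\omega$ is a constant at least one. By (F3), $\operatorname{cyc}(G)=O(n^{2/5})$, and the components with cycles have $O(n^{4/5})$ edges. The other components are trees with $o(\sqrt n)$ nodes. By (F1) and (F2), those of load greater than $B'$ have $O(n^{4/5})$ nodes in total. So $M/B=O(n^{2/5})$, and (4) is $o(n^{2/5})$.

In case (i), the expected number of cycles is $O(\ln(1/|\varepsilon|))=o(B)$. By Hoeffding's inequality, whp every component with fewer than $(1+\eta/2)B_-/\mu$ nodes has load at most $B'$. Then (F1) gives $M/B=O_p(\varepsilon^{-2}|\omega|^{-\eta})$. If $|\omega|>n^{1/100}$, the second bound in (3) is $o(B)$. Otherwise $B\ge n^{0.38}$, and the first bound is $o(B)$ by (4). ■

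Since $F$ is non-increasing, Lemmas 3.2 and 4.1 give the first main result.

**Theorem 4.1** *Let $\varepsilon\to0$. Then whp*

$$B^*=\begin{cases}(2\mu+o(1))\,\varepsilon^{-2}\ln(|\varepsilon|^5n)&\text{if }\varepsilon n^{1/5}\to-\infty,\\ \Theta(n^{2/5})&\text{if }\varepsilon n^{1/5}\text{ is bounded},\\ (\tfrac23a+o(1))\,\varepsilon^3n&\text{if }\varepsilon n^{1/5}\to\infty.\end{cases}$$

For a given capacity with $n^{2/5}\ll B\ll n$, feasibility is therefore lost at $np-1\sim(3B/(2an))^{1/3}$.

### 4.2 Packing the Pieces

We treat the pieces as items whose sizes are their loads. The sizes sum to $W+X$. A bin of total size at most $B$ is a valid ring, and the federal traffic stays at most $X$.

Call a component that consists of one edge a *filler*. By (F2), whp there are $\Theta(n)$ fillers of each possible demand. Every integer at least $b^2$ is a sum of possible demands, because their greatest common divisor is one.

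**Algorithm Pack**

1. Reserve $(b^2+b)\lceil2W/B\rceil$ fillers of each demand.
2. Pack the pieces that are not fillers, in decreasing order of size, by next-fit with capacity $B'$.
3. Go through these bins, and then through new bins. In each, add unreserved fillers until the space left below $B$ lies in $[b^2,b^2+b)$, and complete the bin to exactly $B$ with reserved fillers.
4. When the unreserved fillers run out, pack the remaining fillers by next-fit with capacity $B$, starting in the current bin.

The two algorithms together run in near-linear time.

**Theorem 4.2** *Let $\varepsilon\to0$ and $B=o(n)$. Suppose that either*

*(a) $\omega$ is bounded and $B\ge Cn^{2/5}$ for a large enough constant $C$, or*

*(b) $\omega\to\infty$ and $B\ge(1+\eta)B_+$ for a fixed $\eta>0$.*

*Then whp the algorithms return a feasible solution with at most $k_{\ell b}+1$ rings. In case (b), whp both $k^*$ and the number of rings returned have the form $\lceil(W+B_+)/B+o(1)\rceil$.*

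**Proof**

By Lemma 4.1, $X/B$ is bounded away from one from below, so the solution is feasible.

Fix $\zeta>0$. By (F1) and (F3), the pieces larger than $\zeta B$ have total size $o(n)$, so they occupy $o(n/B)$ bins. Every other bin from step 2, except the last, has at most $\zeta B+b^2$ free space. As $\zeta$ is arbitrary, the total free space after step 2 is $o(n)$. The unreserved fillers have total size $\Theta(n)$, so step 3 completes all these bins.

Step 4 packs $O(n/B)$ fillers into $O(1+n/B^2)$ bins and wastes less than $b$ in each but the last. This waste is $o(B)$. The number of rings is thus at most $\lceil(W+X)/B+o(1)\rceil\le k_{\ell b}+1$.

In case (b), $X\le(1+o(1))B_+$. The matching lower bound follows from (1) and Lemma 3.2(iii) if $B\le\varepsilon^{5/2}n$. For larger $B$ it follows from (1) alone, since $B_+/B\to0$. ■

## 5 The Edge-Based and Cut-Based Heuristics

Both heuristics start with one ring per node, and merge two rings only if their union has load at most $B$. The edge-based heuristic considers the edges in non-increasing order of demand and tries to merge the rings at the two ends. The cut-based heuristic repeatedly merges an admissible pair of rings with the largest total demand between them. Ties are broken uniformly at random. A heuristic *fails* if its output is infeasible.

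### 5.1 A Common Description

The edge-based heuristic scans the edges in order of position. The cut-based heuristic can be run with the same scan. Regard the edges of demand greater than $a$ as scanned at the outset. Before each further step, perform merges by the cut-based rule as long as some admissible pair has demand greater than $a$. Every remaining admissible pair with traffic between its rings is then joined by a single unscanned edge of demand $a$, and the scan selects one of these uniformly.

Call a merge *double* if at least two edges join the two rings. Rings are connected, and after each step of the scan both heuristics satisfy the following.

**(H1)** If a scanned edge joins two different rings, their union has load greater than $B$.

**(H2)** Every edge inside a ring has been scanned or became internal in a double merge. The number of edges of the second kind is at most twice the sum of the cyclomatic numbers of the rings.

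Loads only increase, so an edge as in (H1) stays federal. In particular, merging non-adjacent rings after the scan does not change the federal traffic, and we ignore such merges.

On a tree component the two heuristics coincide. Until a bridge of demand $a$ is scanned, neither side of it affects the other, since its demand counts toward the loads on both sides in any case.

### 5.2 Filling a Ring

The next lemma shows that a nearly full ring soon becomes full, and then refuses many edges. Its constant $\gamma$ is fixed for the rest of the paper. A ring is *nearly full* if its load exceeds $(1-\gamma)B$.

**Lemma 5.1** *There are constants $c_1>0$ and $0<\gamma<\frac14$ such that the following holds for all small $\delta>0$ with $\delta^2B\ge1$. Suppose that, when the scan reaches position $1-\delta$, some $q$ nearly full rings are incident to $\ell\ge\delta Bq/(7b)$ unscanned bridges. Suppose also that, given everything else, the graphs behind these bridges are independent copies of $T_\rho$, where $1-3\delta\le\rho\le1$. Then the number $Z$ of these bridges that become federal satisfies $Z\ge c_1\ell-\Xi$, where $\Xi$ has mean zero and variance at most $\ell/\delta$.*

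**Proof**

Reveal the tree behind each bridge $e$ when $e$ is scanned. Let $x$ be the free capacity of the ring at the inner end of $e$ at that moment. We define a reward $\xi_e$.

If $x<a$, let $\xi_e=1$ when the outer end of $e$ has another edge, and $\xi_e=0$ otherwise. Then $\mathbb E\,\xi_e\ge\frac12$, and $\xi_e=1$ implies that $e$ is federal.

If $x\ge a$, put $y=\min\{x,\delta^{-2}\}$. Consider the cluster of the outer end formed by the edges scanned earlier. Let $I$ be the total demand of the edges other than $e$ that meet this cluster. Set $\xi_e=\sqrt y/(8b)$ if $y/(4b)\le I\le y$, and $\xi_e=0$ otherwise. In the first case the cluster is a single ring by (H1), the merge takes place, and the free capacity drops by $I$. The potential

$$\Phi(x)=\sqrt x+\delta x$$

then drops by at least $\xi_e$.

We claim that $y/(4b)\le I\le y$ has probability $\Omega(y^{-1/2})$. If $y\le4b$, it suffices that the tree is a single edge of demand $a$. If $y>4b$, it suffices that the cluster has $k$ nodes with $y/(4b)\le k-1\le y/(2b)$, and that at most $k-1$ unscanned edges leave it. The cluster is distributed as $T_c$ with $1-4\delta\le c\le1$. By (F1), each of these $\Omega(y)$ values of $k$ has probability $\Omega(y^{-3/2})$. Given $k$, the unscanned edges have mean at most $\delta k$, so Markov's inequality proves the claim.

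Thus every reward has conditional mean at least a constant $2c_1\le1$, and is at most $1/\delta$. Scale the rewards down so that each conditional mean is exactly $2c_1$. Then $\sum\xi_e=2c_1\ell-\Xi$, with $\Xi$ as stated.

Two nearly full rings never merge, and their potentials never increase. Using $\sqrt B\le\delta B$, we get

$$\sum_e\xi_e\le Z+q\,\Phi(\gamma B)\le Z+2\sqrt\gamma\,\delta Bq\le Z+14b\sqrt\gamma\,\ell .$$

Choose $\gamma$ so that $14b\sqrt\gamma\le c_1$. ■

### 5.3 Small Capacities

**Lemma 5.2** *If $n^{1/3}\le B=o(\sqrt n)$ and $\varepsilon^2B=O(1)$, then whp both heuristics produce federal traffic $\Omega(n/B)$.*

**Proof**

Let $\delta=B^{-1/2}$, and run the heuristic on $T_{1-\delta}$. At position $1-\delta$, the scanned cluster of the root is distributed as $T_{(1-\delta)^2}$. By (F1), with probability $\Omega(\delta)$ it has $k$ nodes with

$$(1-\tfrac23\gamma)B\le\mu k\le(1-\tfrac13\gamma)B .$$

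Given this, whp its load is $(1+o(1))\mu k$ and $\ell=(1+o(1))\delta k$ unscanned edges leave it. It is then a nearly full ring, and Lemma 5.1 with $q=1$ gives $\mathbb E\,Z\ge c_1\ell$.

Since $Z\le\ell$, we have $Z\ge c_1\ell/2$ with probability at least $c_1/2$. The trees behind the bridges have expected total size $\ell/\delta=O(B)$. By Markov's inequality, with probability $\Omega(\delta)$ the whole tree has $O(B)$ nodes and $\Omega(\sqrt B)$ federal edges.

Given its size, $T_c$ has a law that does not depend on $c$. By (F1) and $\varepsilon^2B=O(1)$, the same conclusion holds for $T_{1+\varepsilon}$. By (F2), whp $G$ has $\Omega(nB^{-3/2})$ such components. ■

### 5.4 Large Capacities

In this subsection we assume

$$\varepsilon>0,\qquad \varepsilon^2B\to\infty,\qquad n^{1/3}\le B=o(\varepsilon^2n). \tag{5}$$

These conditions imply $\varepsilon^4n\to\infty$. We show that many rings in the giant component become nearly full well before the scan ends. Statements hold whp.

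**The giant component.** Let $\rho<1$ satisfy $\rho e^{-\rho}=(1+\varepsilon)e^{-(1+\varepsilon)}$, so that $1-\rho\sim\varepsilon$. The model of [DKLP11] is built in three steps.

1. Take a certain random multigraph $K$ of minimum degree at least three, the *kernel*. It has $N\sim\frac43\varepsilon^3n$ nodes and $(\frac32+o(1))N$ edges.
2. Replace its edges by paths whose lengths are independent and geometric with mean $1/(1-\rho)$. The result is the *core*.
3. Attach an independent copy of $T_\rho$ to every core node.

For $\varepsilon\to0$ and $\varepsilon^3n\to\infty$, every property that holds whp in this model holds whp for the giant component [DKLP11]. We work in the model, on the event that the conclusion of Lemma 3.1 holds.

A *branch* is the path of a kernel edge together with the trees on its interior nodes. Assign to each kernel node a different incident branch, which is possible because every component of $K$ has a cycle. Include the tree of that node in its assigned branch. A ring *touches* a branch if it contains one of its nodes, the ends included.

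Given $K$, the total demands of the branches are independent, with second moments $O(\varepsilon^{-4})$. Truncation and Chebyshev's inequality give the following.

**(K1)** Any $o(N)$ branches have total demand $o(\varepsilon n)$. A set of kernel paths has total length $o(\varepsilon^2n)$ if and only if it has $o(N)$ members.

For $0\le s\le1$, *time $s$* is the moment when the scan reaches position $1-(1-s)\varepsilon$. A kernel edge is *open* once its whole path has been scanned. Kernel edges open independently. Each is open at time $s$ with probability $\pi(s)+o(1)$, where

$$\pi(s)=\frac1{2-s}.$$

Let $\theta(s)$ be the probability that the root of the 3-regular tree lies in an infinite cluster when edges are open with probability $\pi(s)$. Then $\theta(0)=0$, and $\theta(s)\to0$ as $s\to0$.

**Exceptional edges.** A ring spans $o(\varepsilon^2n)$ edges and is connected, so by (K1) it contains $o(N)$ kernel nodes. These nodes, together with all kernel paths between them, again span $o(\varepsilon^2n)$ edges. Apply Lemma 3.1 to these sets, one for each final ring. It shows that we can delete $o(N)$ kernel edges so that the kernel nodes of each final ring induce a forest in $K$.

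Call a branch *large* if its total demand exceeds $\sqrt B/\varepsilon$, which is $o(B)$. A kernel edge, or its branch, is *exceptional* if any of the following holds:

- it is one of the deleted edges;
- it has an end of degree greater than three;
- its branch is large;
- its branch contains an edge that becomes internal in a double merge.

There are $o(N)$ exceptional edges. For large branches this follows from $\varepsilon^2B\to\infty$, and for double merges from (H2) and Lemma 3.1.

By connectivity, a ring of load at least $\gamma B/2$ that touches a branch which is not large contains one of its ends. Hence:

**(K2)** A family of rings, each of load at least $\gamma B/2$, that contains $j$ kernel nodes touches at most $3j+o(N)$ branches.

**Lemma 5.3** *Assume (5).*

*(a) For fixed $s\in[0,\frac12]$, the rings of load at least $\gamma B/2$ at time $s$ contain at most $(\theta(s)+o(1))N$ kernel nodes.*

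*(b) For every $\zeta>0$ there is a $\zeta'>0$ such that any family of rings at time $\frac12$ containing $\zeta N$ kernel nodes has at least $\zeta'\varepsilon n/B$ members.*

**Proof**

(a) Fix $k$. All but $o(N)$ kernel nodes are at distance more than $k$ in $K$ from every exceptional edge. Suppose that such a node has an open cluster of fewer than $k$ nodes. By (H2), this cluster contains all kernel nodes of its ring. The ring then touches at most $3k$ branches, none of them large, and has load $o(B)$.

Away from nodes of degree greater than three, the probability of an open cluster of at least $k$ nodes is at most its value on the 3-regular tree. These events are local, so their number is concentrated. Now let $k\to\infty$.

(b) For a kernel node $x$, let $P_x$ be the set of nodes of its assigned branch that are reached from $x$, within the branch, by edges scanned at time $0$. With probability $1-O(\xi)$, the set $P_x$ contains $\xi/\varepsilon$ interior nodes of the path. By (F1), each of them carries a scanned tree of at least $y\varepsilon^{-2}$ nodes with probability $\Omega(\varepsilon/\sqrt y)$, for $y\le1$. Choose $\xi$ and then $y$ small. By independence, $|P_x|\ge y\varepsilon^{-2}$ for all but $\zeta N/3$ kernel nodes.

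If $P_x$ is not inside one ring at time $0$, then by (H1) a ring of load greater than $B/2$ touches its branch at that time. By (a) and (K2), this happens for only $o(N)$ nodes $x$.

The given family therefore contains $\zeta N/2$ edge-disjoint connected sets of at least $y\varepsilon^{-2}$ nodes each. Its total load is $\Omega(\varepsilon n)$, and each member has load at most $B$. ■

The next lemma is the main step. A ring that grows to a moderate load without being absorbed can have scanned edges only to nearly full rings. In a supercritical kernel this is very unlikely unless nearly full rings are already common.

**Lemma 5.4** *Assume (5). At time $\frac12$ the giant component has $\Omega(\varepsilon n/B)$ nearly full rings.*

**Proof**

*Step 1: many rings are half full.* At time $\frac12$ there are $(1+o(1))N$ open kernel edges, and at least $(\frac1{27}-o(1))N$ kernel nodes meet none of them. The open subgraph thus has cyclomatic number at least $(\frac1{27}-o(1))N$. The kernel paths that lie inside a ring form a subgraph with cyclomatic number $o(N)$.

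Hence $\Omega(N)$ open paths contain an edge between two rings. By (H1), each of them is touched by a ring of load greater than $B/2$. By (K2) and Lemma 5.3(b), there are $\Omega(\varepsilon n/B)$ such rings.

*Step 2: many of them started late.* A *seed* is a ring of load at least $\gamma B/2$ that is created by merging two rings of load less than $\gamma B/2$. Seeds have load less than $\gamma B$ and are pairwise disjoint, so there are $O(\varepsilon n/B)=o(N)$ of them.

Each ring from Step 1 contains a seed. The seeds created by time $\frac12$ therefore have total load $\Omega(\varepsilon n)$. By (K1) and (K2), they contain at least $\psi N$ kernel nodes, for a constant $\psi>0$. Choose $s_0\in(0,\frac12)$ with $\theta(s_0)<\psi/3$. By Lemma 5.3(a), the seeds created at times in $(s_0,\frac12]$ contain at least $\psi N/2$ kernel nodes.

*Step 3: nearly isolated trees are rare.* Let $\beta>0$ be small. Call a subtree of $K$ *sealed* if it has $k\ge1/\beta$ nodes, all of degree three in $K$, and there is an $s\in(s_0,\frac12]$ such that

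- its $k-1$ edges are open at time $s$, and
- at least $(1-\beta)k$ other edges at its nodes are not open before time $s$.

A given node lies in $O(4^k)$ subtrees with $k$ nodes of degree three. Such a subtree meets at most $k+2$ other edges, so the unopened ones can be chosen in $e^{O(\beta\ln(1/\beta))k}$ ways. Round $s$ to a grid of spacing $\beta$, upward in the first condition and downward in the second. For $s\ge s_0$,

$$4\pi(s)(1-\pi(s))=1-\frac{s^2}{(2-s)^2}\le1-\frac{s_0^2}4 .$$

For small $\beta$, the expected number of sealed trees with $k$ nodes through a given node is therefore $O(\beta^{-1}(1-s_0^2/8)^k)$.

Fix $\beta$ so that the expected number of nodes in sealed trees is at most $\psi N/8$. Then whp this number is less than $\psi N/4$. Indeed, the contribution of sizes up to any fixed $k_1$ is concentrated, being a sum of locally dependent indicators. The remainder is negligible as $k_1\to\infty$, by Markov's inequality.

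*Step 4: conclusion.* Call a kernel edge *blocked* if it is exceptional, or if its branch is touched by a ring that is nearly full at time $\frac12$. Suppose that at most $\beta\psi N/20$ edges are blocked.

Take a seed $S$ created at a time $s\in(s_0,\frac12]$. Form the graph on its kernel nodes whose edges are the unblocked kernel edges with paths inside $S$. Let $A$ be a component of this graph. By the definition of exceptional edges, $A$ is a tree, and no other unblocked edge has both ends in $A$. By (H2), the edges of $A$ are open at time $s$.

The path of any other unblocked edge at $A$ leaves $S$. If it were open before time $s$, a scanned edge would at that point join a ring contained in $S$ to another ring. By (H1) the other ring would be nearly full, and the kernel edge would be blocked. So no such edge is open before time $s$. Thus $A$ is sealed if it has $k\ge1/\beta$ nodes and meets at most $\beta k$ ends of blocked edges.

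Over all these seeds there are at most $\beta\psi N/20+o(N)$ trees $A$. Those with fewer than $1/\beta$ nodes contain at most $\psi N/20+o(N)$ nodes. Those with too many blocked ends contain at most $\psi N/10$ nodes. By Step 2, more than $\psi N/4$ nodes lie in sealed trees, which contradicts Step 3.

Hence $\Omega(N)$ edges are blocked, and only $o(N)$ are exceptional. The lemma follows from (K2) and Lemma 5.3(b). ■

**Lemma 5.5** *Assume (5). Then whp both heuristics produce federal traffic $\Omega(\varepsilon^2n)$.*

**Proof**

Call an edge *late* if it is unscanned at time $\frac12$. Call a late edge of an attached tree *exposed* if there is no late edge between it and the core. Let $q$ be the number of nearly full rings at time $\frac12$, and let $\ell$ be the number of exposed edges whose inner end lies in one of them. By Lemma 5.4, $qB=\Omega(\varepsilon n)$. We first show that

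$$\ell\ge\frac{\varepsilon qB}{13b}. \tag{6}$$

In the merging history of each nearly full ring, choose a ring $R$ of load greater than $B/2$ that was created from two rings of load at most $B/2$. By Lemma 5.3(a), (K2) and (K1), only $o(q)$ of the chosen rings are created by time $0$. We discard them. We also ignore the large branches, whose total demand is $o(\varepsilon n)$.

Let $z$ be a core node of $R$. A ring that lies strictly below $z$ in its tree has load $o(B)$. By (H1) and (H2), the part of this tree in $R$ is exactly the scanned cluster of $z$ in the tree when $R$ is created.

Every edge meeting $R$ is therefore a tree edge inside $R$, a core edge, or an edge unscanned at time $0$. The giant component has only $O(\varepsilon^2n)$ edges of the last two kinds. So the clusters just described have at least $qB/(2b)-o(\varepsilon n)\ge qB/(3b)$ nodes in total.

For each core node $z$, list the nodes of its tree cluster at time $\frac12$ in the order in which they join it. Let $m_z$ be their number. Given the list, the numbers of late child edges at these nodes are independent Poisson variables of mean $\rho\varepsilon/2$. Let $L_j$ be the sum of the first $j$ of them, and put

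$$D_z=\max_{0\le j\le m_z}\,(\varepsilon j/4-L_j).$$

The sequence $\exp(\varepsilon j/4-L_j)$ is a supermartingale, so $\mathbb E[D_z\mid m_z]\le\min\{1,\varepsilon m_z\}$. By (F1), $\mathbb E\,D_z=O(\sqrt\varepsilon)$. There are $O(\varepsilon^2n)$ core nodes, so $\sum_zD_z=o(\varepsilon^2n)$.

Each cluster above is an initial segment of its list. Hence

$$\ell\ge\frac\varepsilon4\cdot\frac{qB}{3b}-o(\varepsilon^2n),$$

which proves (6).

Now condition on everything except the trees behind the exposed edges, including the run outside those trees up to time $\frac12$. This determines $q$ and $\ell$, and the hidden trees are independent copies of $T_\rho$. By (6), Lemma 5.1 applies with $\delta=\varepsilon/2$ and gives $Z\ge c_1\ell-O_p(\sqrt{\ell/\varepsilon})$. Since $\ell=\Omega(\varepsilon^2n)$ and $\varepsilon^3n\to\infty$, the error term is $o(\ell)$. ■

### 5.5 The Threshold for the Heuristics

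**Theorem 5.1** *Let $\varepsilon\to0$ with $\varepsilon\ge-n^{-1/4}$, and put $B_h=\max\{\sqrt n,\varepsilon^2n\}$. Ties are broken uniformly at random.*

*(i) If $B=o(B_h)$, then whp the edge-based and cut-based heuristics both fail.*

*(ii) If $B/B_h\to\infty$, then whp the edge-based heuristic succeeds.*

**Proof**

(i) If $B\le n^{1/3}$, the instance is infeasible by Theorem 4.1. Otherwise, by passing to subsequences, we may assume that $\varepsilon^2B$ is bounded or tends to infinity.

In the first case $B=o(\sqrt n)$, and Lemma 5.2 gives federal traffic $\Omega(n/B)$, which exceeds $B$. In the second case $|\varepsilon|>n^{-1/4}$, so (5) holds. Lemma 5.5 gives federal traffic $\Omega(\varepsilon^2n)$, which again exceeds $B$.

(ii) When an edge at position $t$ is refused, one of its ends lies in a ring of load greater than $B/2$. Whp every such ring has at least $cB$ nodes, for a constant $c>0$. The ring is connected by edges of smaller position. By (F1), the expected number of edges with such an end is at most

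$$n^2p\int_0^1\Pr\big(\text{a given node of }G(n,tp)\text{ lies in a component of at least }cB\text{ nodes}\big)\,dt=O(n/B+\varepsilon^2n).$$

This is $o(B)$. ■

Combining this with Theorems 4.1 and 4.2 answers the open question of [GLO01] in this model.

**Corollary 5.1** *Let $\varepsilon\to0$ with $\varepsilon\ge-n^{-1/4}$, and suppose that*

$$\max\{n^{2/5},\varepsilon^3n\}\ll B\ll\max\{\sqrt n,\varepsilon^2n\}.$$

*Then whp both heuristics fail in each of any fixed number of runs with random tie-breaking. Yet the instance is feasible, and the algorithms of Section 4 solve it with at most $k_{\ell b}+1$ rings.*

This range of capacities is never empty. It spans a factor $n^{1/10}$ at $\varepsilon=0$ and a factor $n^{1/5}$ at $\varepsilon=n^{-1/5}$.

## 6 Conclusions

On near-critical random demand graphs, the federal ring pays for oversized components below the window $|\varepsilon|=O(n^{-1/5})$, and for the cycles of the giant component above it. In the ranges covered by Theorem 4.2, packing the pieces costs almost nothing, and the optimum is within one ring of the trivial bound.

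Failure of the greedy heuristics is not, in general, evidence of infeasibility. They fill a ring before they have seen the small trees that hang from it, and each of those trees then costs a federal edge. Cutting a spanning forest from the leaves upward avoids this loss.

Several questions remain open. Inside the window we determine only the order of $B^*$, and we do not know whether $B^*/n^{2/5}$ converges for each fixed $\omega$. We prove no matching upper bound for the cut-based heuristic, and we do not analyze the node-based heuristic of [GLO01]. Finally, the results are asymptotic. They do not decide the feasibility of the particular test instances in [GLO01], which have at most 50 nodes and larger mean degree.
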